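\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Lone}{\mathcal{L}_1}
\newcommand{\nI}[1]{\lVert#1\rVert_\infty}
\newcommand{\nL}[1]{\lVert#1\rVert_{\mathcal{L}_1}}
\newcommand{\xn}{x_{\mathrm n}}
\newcommand{\ua}{u_{\mathrm a}}
\newcommand{\uopt}{u_{\mathrm{opt}}}
\newcommand{\ubar}{\bar u_{\mathrm{opt}}}
\newcommand{\one}{\mathbf{1}}

\title{Constraint Satisfaction in Uncertainty Compensation-Based MPC:\\
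A Direct Proof Without a Reference System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Tao, Zhao, Kolmanovsky
and Hovakimyan on uncertainty compensation-based model predictive control
(UC-MPC). The theorem concerns a linear plant with a bounded unmatched
disturbance and a matched uncertainty that is bounded and Lipschitz on compact
sets, uniformly in time. It states that, if the $\Lone$ adaptive controller
meets its design inequalities and the tightened nominal MPC remains feasible,
then the plant satisfies its state and input constraints and stays in a
prescribed tube around the nominal trajectory. The original proof passes
through a nonlinear reference system and one scaled copy of it for each state.
We show that these systems are unnecessary. Clipping the tracking error to a
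box bounds the uncertainty on the whole tube, after which a linear estimate and
one first-exit argument finish the proof. The controller and all constants are
unchanged.
\end{abstract}

\noindent\textit{Key words:} Model predictive control, $\Lone$ adaptive
control, Constraint tightening.

\section{Introduction}

A controller for a physical system has to respect limits on states and inputs
even when its model is inaccurate. Tube-based model predictive control (MPC)
does so by planning for a nominal model under tightened constraints, while a
feedback law keeps the plant near the plan \cite{mayne}. Less tightening of the
state constraints is needed if part of the uncertainty is estimated and
canceled. The authors of \cite{zhao} developed this idea for matched
uncertainties, combining a reference governor with an $\Lone$ adaptive
controller ($\Lone$AC) \cite{book}. It was carried over to MPC and to unmatched
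disturbances in \cite{tao24,tao26} under the name UC-MPC. The resulting
guarantee of constraint satisfaction is \cite[Theorem~1]{tao26}.

The analyses in \cite{zhao,tao24,tao26} share one route. They introduce a
nonlinear \emph{reference system}, whose controller knows the true uncertainty,
and bound its state by contradiction. A second argument by contradiction
compares the plant with the reference system, which is in turn compared with
the nominal system. Bounds on individual states come from repeating part of the
analysis in $n$ scaled coordinate systems. In \cite{tao26} this occupies
Lemmas~3--6, 8 and~9. We know of no other proof of the theorem.

Several related viewpoints have appeared elsewhere. The authors of
\cite{ortega} rewrite an $\Lone$AC with a different estimator as a perturbed
linear controller. In \cite{wu}, a tube around a desired quadrotor trajectory
is obtained from a Lyapunov function. That tube has a single radius, and the
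analysis needs bounds on the rate of change of the uncertainty. Componentwise
bounds that avoid state scaling are developed, for another class of systems, in
\cite{haimovich}. These works do not provide the bounds used by UC-MPC.

\textbf{Contributions}: We prove \cite[Theorem~1]{tao26} with its original
constants and under its hypotheses: a locally Lipschitz, locally bounded
matched uncertainty, a bounded disturbance, the design inequalities (read as in
Remark~\ref{rem:design}), and a feasible nominal MPC. The proof rests on one
observation. The reference trajectory is needed only to supply a point that is
close to the actual state and at which the uncertainty is known to be small.
\emph{Such a point is obtained by clipping the tracking error to a box}
(Lemma~\ref{lem:tube}), and it need not satisfy any differential equation. This
removes the reference system, its scaled copies and the comparisons between
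them. From the earlier proofs we retain the linear estimate in
Lemma~\ref{lem:linear}, which we prove in full, and the standard device of a
first exit time, which we use once.

\textit{Notations}: We write $\nI{\cdot}$ for the $\infty$-norm of a vector or
matrix, $\one$ for the vector of ones, and $\ominus$ for the Pontryagin
difference. For $a\in\R^n$, let $\cB(a)\triangleq\{z:|z_i|\le a_i\ \forall i\}$.
If $\cH(s)$ is a stable proper transfer matrix, $\cH[i]$ is its $i$th row and
$\cH v$ is its zero-state response to a signal $v$. As in
\cite[Definition~1]{zhao}, $\nL{\cH}$ is the induced $\mathcal L_\infty$ gain.
Thus $\nL{\cH[i]}\le\nL{\cH}$ and, by causality,
\begin{equation}\label{eq:gain}
\nI{(\cH v)(\tau)}\le\nL{\cH}\sup_{0\le t\le\tau}\nI{v(t)}.
\end{equation}

\section{Problem Statement}

The plant is
\begin{equation}\label{eq:plant}
\dot x=Ax+B\big(u+f(t,x)\big)+B_uw(t),\qquad x(0)=x_0\in\cX_0,
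\end{equation}
with measured state $x\in\R^n$, input $u\in\R^m$ and a compact set $\cX_0$.
Here $B$ has full column rank and $B_u^\top B=0$. Hence
$B^\dagger\triangleq(B^\top B)^{-1}B^\top$ satisfies $B^\dagger B=I$ and
$B^\dagger B_u=0$.

\begin{assumption}\label{as:f}
The function $f$ is continuous. Each compact set $\cZ\subset\R^n$ comes with
constants $L_{f,\cZ}$ and $b_{f_j,\cZ}$ such that, for all $t\ge0$,
$z,z'\in\cZ$ and $j=1,\dots,m$,
\[
|f_j(t,z)-f_j(t,z')|\le L_{f,\cZ}\nI{z-z'},\qquad
|f_j(t,z)|\le b_{f_j,\cZ}.
\]
The disturbance $w$ is measurable, and $\nI{w(t)}\le b_w$ for all $t\ge0$.
\end{assumption}

We set $b_{f,\cZ}\triangleq\max_jb_{f_j,\cZ}$. \textbf{The goal} is to keep
$x(t)\in\cX$ and $u(t)\in\cU$ for all $t\ge0$, where $\cX$ and $\cU$ are given
compact sets containing the origin.

\section{Overview of the UC-MPC Framework}

Fix a gain $K_x$ for which $A_m\triangleq A+BK_x$ is Hurwitz. The nominal
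system and the control law of \cite{tao26} are
\begin{align}
\dot x_{\mathrm n}&=A\xn+B\ubar,\qquad \xn(0)=x_0,\label{eq:nominal}\\
u&=\ubar+K_x(x-\xn)+\ua,\label{eq:control}
\end{align}
where $\ua$ is the adaptive input. With $\uopt\triangleq\ubar-K_x\xn$, equation
\eqref{eq:nominal} also reads $\dot x_{\mathrm n}=A_m\xn+B\uopt$.

The input $\ubar$ comes from a continuous-time MPC for \eqref{eq:nominal}. This
MPC uses only the nominal state. Throughout its horizon it imposes the
tightened constraints
\[
\cX_{\mathrm n}\triangleq\cX\ominus\tilde\cX,\qquad
\cU_{\mathrm n}\triangleq\cU\ominus\tilde\cU,
\]
with the boxes $\tilde\cX$ and $\tilde\cU$ given in Section~\ref{sec:design}.
We need only the following property of it.

\begin{assumption}\label{as:mpc}
The input $\ubar$ is measurable, and $\xn(t)\in\cX_{\mathrm n}$ and
$\ubar(t)\in\cU_{\mathrm n}$ for all $t\ge0$.
\end{assumption}

This holds whenever the MPC problem is feasible at every update, so it follows
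from Assumptions~2 and~3 of \cite{tao26}.

\section{$\Lone$AC with Uniform Performance Bounds}

The $\Lone$AC is specified by a Hurwitz matrix $A_e$, a sampling time $T>0$,
and a filter $\cC(s)=\operatorname{diag}(\cC_j(s))$ with
$\cC_j(s)=k_f^j/(s+k_f^j)$, $k_f^j>0$. With $\tilde x\triangleq\hat x-x$, its
\textbf{state predictor}, \textbf{estimation law} and \textbf{control law} are
\begin{subequations}\label{eq:l1}
\begin{align}
\dot{\hat x}&=A_mx+B(\uopt+\ua)+\hat\sigma+A_e\tilde x,\qquad\hat x(0)=x_0,\\
\hat\sigma(t)&=-\Phi^{-1}e^{A_eT}\tilde x(qT),\qquad
t\in[qT,(q+1)T),\quad q=0,1,\dots,\label{eq:est}\\
\ua&=-\cC B^\dagger\hat\sigma,\label{eq:ua}
\end{align}
\end{subequations}
where $\Phi\triangleq\int_0^Te^{A_e\xi}\,d\xi=A_e^{-1}(e^{A_eT}-I)$ is
invertible because $A_e$ is Hurwitz. Put $e\triangleq x-\xn$ and
$\eta(t)\triangleq f(t,\xn(t)+e(t))$. Subtracting the differential equations
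gives
\begin{subequations}\label{eq:errors}
\begin{align}
\dot e&=A_me+B(\ua+\eta)+B_uw, & e(0)&=0,\label{eq:e}\\
\dot{\tilde x}&=A_e\tilde x+\hat\sigma-B\eta-B_uw, & \tilde x(0)&=0.
\label{eq:xt}
\end{align}
\end{subequations}
We use the following stable proper transfer matrices:
\begin{gather*}
\cH_m\triangleq(sI-A_m)^{-1}B,\qquad
\cH_u\triangleq(sI-A_m)^{-1}B_u,\qquad
\cH_{\mathrm{in}}\triangleq s(sI-A_m)^{-1},\\
\cG\triangleq\cH_m(I-\cC),\qquad
\cF\triangleq\cC B^\dagger(sI-A_e).
\end{gather*}

\subsection{Design Conditions}\label{sec:design}

This subsection records what the design procedure \cite[Algorithm~1]{tao26}
delivers. The procedure takes a margin $\gamma_1>0$ and a number
$\bar v\ge\sup_{t\ge0}\nI{\uopt(t)}$. Under Assumption~\ref{as:mpc}, the
maximum of $\nI{v-K_xz}$ over $v\in\cU$ and $z\in\cX$ is one such number. It
then produces vectors $\rho^0,\dots,\rho^N\in\R^n$ and the sets
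\[
\cX_r^k\triangleq\cB(\rho^k)\cap\cX,\qquad
\cX_r\triangleq\cX_r^N,\qquad
\cX_a\triangleq\cB(\rho^N+\gamma_1\one)\cap\cX.
\]
Call $(D,b)$ an \emph{$i$-pair} if $D$ is a diagonal matrix whose $i$th
diagonal entry is $1$, and $b$ bounds $\nI{f}$ on $[0,\infty)\times\cX_r^k$ for
at least one $k$. Write $L\triangleq L_{f,\cX_a}$ and
\begin{align*}
P(D)&\triangleq\nL{D\cH_m}\bar v+\nL{D\cH_{\mathrm{in}}}\max_{z\in\cX_0}\nI z,
& R(D,b)&\triangleq\nL{D\cG}b+\nL{D\cH_u}b_w,\\
\bar\alpha_0&\triangleq\int_0^T\nI{e^{A_e\xi}B}\,d\xi,
&\bar\alpha_1&\triangleq\int_0^T\nI{e^{A_e\xi}B_u}\,d\xi,\\
\bar\alpha_2&\triangleq\max_{0\le\xi\le T}\nI{e^{A_e\xi}},
&\bar\alpha_3&\triangleq\int_0^T\nI{e^{A_e\xi}\Phi^{-1}e^{A_eT}}\,d\xi,\\
\gamma_0&\triangleq(\bar\alpha_0b_{f,\cX_a}+\bar\alpha_1b_w)
(\bar\alpha_2+\bar\alpha_3+1),
&\gamma_2&\triangleq\nL{\cC}L\gamma_1+\nL{\cF}\gamma_0.
\end{align*}
The design has three properties.
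\begin{itemize}
\item[(D1)] \textbf{State bounds.} For every $i$ and $k$, some $i$-pair
satisfies $P(D)+R(D,b)<\rho_i^k$.
\item[(D2)] \textbf{Filter and sampling time.}
$\nL{\cG}L\gamma_1+\nL{\cH_m\cF}\gamma_0<\gamma_1$.
\item[(D3)] \textbf{Tightening.} The boxes are $\tilde\cX=\cB(\tilde\rho)$ and
$\tilde\cU=\cB(\tilde\rho_u)$, where $\tilde\rho_i=R(D,b)+\gamma_1$ for some
$i$-pair, and
\[
\tilde\rho_{u,j}=\nL{\cC_j}b_{f_j,\cX_r}+\gamma_2
+\sum_{i=1}^n|K_x[j,i]|\,\tilde\rho_i.
\]
\end{itemize}

\begin{remark}[Correspondence with \cite{tao26}]\label{rem:design}
The algorithm starts from $\rho^0=\rho_r\one$. Its condition (22a) is (D1) for
$k=0$, with the pair $(I,b_{f,\cX_r^0})$. The $k$th pass of its refinement loop
selects scaling matrices $\mathrm T_x^i$ and radii $\rho_i^k=\check\rho_r^i$
that satisfy (D1) with the pair $(\mathrm T_x^i,b_{f,\cX_r^{k-1}})$. Its tube
radii have the form (D3), whether they are evaluated before or after the last
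update of $\cX_r$. Condition (D2) is equivalent to the small-gain condition
$\nL{\cG}L<1$ together with the sampling-time condition
\[
\frac{\nL{\cH_m\cF}}{1-\nL{\cG}L}\,\gamma_0<\gamma_1,
\]
which are (22b) and (29) in \cite{tao26}. As in Lemmas~3 and~6 there, we take
both to hold on the same set $\cX_a$. (With a negative denominator, (29) would
not restrict $T$.) Finally, the norms in the design enter our proof only as
upper bounds on gains. They may therefore be replaced by larger numbers, such
as integrals of the $\infty$-norm of the impulse response, including any
feedthrough term.
\end{remark}

\subsection{Individual Performance Bounds}

The first lemma treats $\eta$ as an external input to a linear system. It comes
from the earlier analyses; see \cite[Lemma~9 and the proof of Lemma~3]{tao26},
\cite{zhao} and \cite[Section~3.3]{book}.

\begin{lemma}\label{lem:linear}
Let \eqref{eq:est}, \eqref{eq:ua} and \eqref{eq:errors} hold on $[0,\tau]$,
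with $\nI{\eta}\le b_{f,\cX_a}$ and $\nI w\le b_w$ there. Then, on $[0,\tau]$,
\begin{equation}\label{eq:linear}
\nI{\tilde x}\le\gamma_0,\qquad
\ua=-\cC\eta-\cF\tilde x,\qquad
e=\cG\eta+\cH_uw-\cH_m\cF\tilde x.
\end{equation}
\end{lemma}

The second lemma replaces the reference system. It bounds $f$ on a tube around
$\xn$ and involves no trajectory of the uncertain plant. Define
\begin{equation}\label{eq:E}
\beta\triangleq\min_{0\le k\le N}\ \sup_{t\ge0,\ z\in\cX_r^k}\nI{f(t,z)},\qquad
r_i\triangleq\nL{\cG[i]}\beta+\nL{\cH_u[i]}b_w,\qquad
\cE\triangleq\cB(r+\gamma_1\one).
\end{equation}

\begin{lemma}\label{lem:tube}
Under Assumptions~\ref{as:f} and~\ref{as:mpc} and conditions \textup{(D1)} and
\textup{(D3)}, we have $\cE\subseteq\tilde\cX$. Moreover, for all $t\ge0$,
$y\in\cE$ and $j=1,\dots,m$,
\begin{equation}\label{eq:tube}
\xn(t)+y\in\cX_a,\qquad
|f_j(t,\xn(t)+y)|\le\min\{\beta,b_{f_j,\cX_r}\}+L\gamma_1.
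\end{equation}
\end{lemma}

Both lemmas are proved in the appendix.

\section{Formal Guarantees of UC-MPC}

\begin{theorem}[{\cite[Theorem~1]{tao26}}]\label{thm}
Let the plant \eqref{eq:plant} be controlled by
\eqref{eq:nominal}--\eqref{eq:l1}, with a design that satisfies
\textup{(D1)--(D3)}. Under Assumptions~\ref{as:f} and~\ref{as:mpc}, the
closed-loop solution exists for all $t\ge0$, and
\[
x(t)\in\cX,\qquad u(t)\in\cU,\qquad
x(t)-\xn(t)\in\cE\subseteq\tilde\cX,\qquad\forall t\ge0.
\]
\end{theorem}

\begin{proof}
On each sampling interval, \eqref{eq:errors} and the filter \eqref{eq:ua} form
an ordinary differential equation in $(e,\tilde x,\ua)$. Its right-hand side is
measurable in time, locally bounded, and locally Lipschitz in the state. Hence
there is a unique absolutely continuous solution on a maximal interval
$[0,t^*)$, and $t^*=\infty$ if this solution is bounded
\cite[Appendix~C]{sontag}.

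Let $\tau<t^*$ be such that $e(t)\in\cE$ on $[0,\tau]$. By
Lemma~\ref{lem:tube}, on this interval $x\in\cX_a$, so Lemma~\ref{lem:linear}
applies, and $|\eta_j|\le\min\{\beta,b_{f_j,\cX_r}\}+L\gamma_1$. Apply
\eqref{eq:gain} to each row of \eqref{eq:linear}, recalling that $\cC$ is
diagonal. Using (D2) and the definition of $\gamma_2$, we obtain
\begin{align}
|e_i(\tau)|&\le\nL{\cG[i]}(\beta+L\gamma_1)+\nL{\cH_u[i]}b_w
+\nL{\cH_m\cF}\gamma_0<r_i+\gamma_1,\label{eq:ebound}\\
|u_{\mathrm a,j}(\tau)|&\le\nL{\cC_j}(b_{f_j,\cX_r}+L\gamma_1)
+\nL{\cF}\gamma_0\le\nL{\cC_j}b_{f_j,\cX_r}+\gamma_2.\label{eq:ubound}
\end{align}
The error $e$ is continuous and starts at $0$, an interior point of $\cE$. By
\eqref{eq:ebound}, there can be no first time at which it reaches the boundary
of $\cE$. Thus $e(t)\in\cE$ on $[0,t^*)$. It follows that \eqref{eq:ubound} and
$\nI{\tilde x}\le\gamma_0$ hold on all of $[0,t^*)$, so $t^*=\infty$.

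Finally, $x-\xn=e\in\cE\subseteq\tilde\cX$, and \eqref{eq:ubound} and (D3) give
$u-\ubar=K_xe+\ua\in\tilde\cU$. Since $\xn\in\cX\ominus\tilde\cX$ and
$\ubar\in\cU\ominus\tilde\cU$, we conclude that $x\in\cX$ and $u\in\cU$.
\end{proof}

\begin{remark}[Intersection with the constraint set]
Lemmas~3--6 of \cite{tao26} are stated for boxes, whereas Algorithm~1 there
bounds $f$ only on the intersections of those boxes with $\cX$. To combine the
two, one must also know that the reference and actual states remain in $\cX$, a
step that the proof of \cite[Theorem~1]{tao26} does not spell out.
Lemma~\ref{lem:tube} works with the intersections directly.
\end{remark}

\begin{remark}[Scope]
The proof does not use convexity of $\cX$ or $\cU$, Lipschitz continuity of $f$
in time, or stability of the nominal MPC loop. The disturbance scaling of
\cite[Section~5.2]{tao26} is covered by applying Theorem~\ref{thm} to
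$(B_u\Lambda,\Lambda^{-1}w)$ in place of $(B_u,w)$.
\end{remark}

\section{Conclusion}

We gave a direct proof that UC-MPC enforces its constraints and its tube bound,
under Assumptions~\ref{as:f} and~\ref{as:mpc} and the design conditions
(D1)--(D3). A clipped copy of the tracking error does the work of the reference
system, and the rows of the transfer matrices do the work of the scaled
coordinates. As in \cite{tao26}, feasibility of the tightened nominal problem
remains a hypothesis, and it requires enough control authority to cancel the
matched uncertainty.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:linear}}

\begin{proof}
For $0\le\theta\le T$ with $qT+\theta\le\tau$, equations \eqref{eq:est} and
\eqref{eq:xt} give
\begin{gather*}
\tilde x(qT+\theta)=M(\theta)\,\tilde x(qT)
-\int_0^\theta e^{A_e\xi}\,(B\eta+B_uw)(qT+\theta-\xi)\,d\xi,\\
M(\theta)\triangleq e^{A_e\theta}
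-\int_0^\theta e^{A_e\xi}\,\Phi^{-1}e^{A_eT}\,d\xi.
\end{gather*}
The integral in the first line has norm at most
$\delta\triangleq\bar\alpha_0b_{f,\cX_a}+\bar\alpha_1b_w$. Since $M(T)=0$ and
$\tilde x(0)=0$, we have $\nI{\tilde x(qT)}\le\delta$ whenever $qT\le\tau$.
Since $\nI{M(\theta)}\le\bar\alpha_2+\bar\alpha_3$, it follows that
$\nI{\tilde x}\le(\bar\alpha_2+\bar\alpha_3+1)\delta=\gamma_0$ on $[0,\tau]$.

Multiplying \eqref{eq:xt} by $B^\dagger$ gives
$B^\dagger\hat\sigma=\eta+B^\dagger(\dot{\tilde x}-A_e\tilde x)$. As
$\tilde x(0)=0$, equation \eqref{eq:ua} becomes $\ua=-\cC\eta-\cF\tilde x$. By
\eqref{eq:e}, $e=\cH_m(\ua+\eta)+\cH_uw$, and substituting for $\ua$ gives the
last identity in \eqref{eq:linear}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tube}}

\begin{proof}
The nominal state is $\xn=\cH_m\uopt+\cH_{\mathrm{in}}x_0$, where $x_0$ is
viewed as a constant signal. For any $i$-pair $(D,b)$, left multiplication by
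$D$ leaves the $i$th row unchanged, and $\beta\le b$. Hence
\[
|x_{\mathrm n,i}(t)|\le P(D),\qquad r_i\le R(D,b).
\]
Now (D3) gives $\cE\subseteq\tilde\cX$, and (D1) gives
$|x_{\mathrm n,i}(t)|+r_i<\rho_i^k$ for all $i$ and $k$. Also,
$\xn(t)+\cE\subseteq\cX$, because $\xn(t)\in\cX\ominus\tilde\cX$. Therefore
\[
\xn(t)+\cE\subseteq\cX_a,\qquad
\xn(t)+\cB(r)\subseteq\cX_r^k\quad\text{for every }k.
\]
Given $y\in\cE$, clip each coordinate $y_i$ to $[-r_i,r_i]$. This gives
$y'\in\cB(r)\subseteq\cE$ with $\nI{y-y'}\le\gamma_1$. The point $\xn(t)+y'$
lies in every $\cX_r^k$, so
\[
|f_j(t,\xn(t)+y')|\le\min\{\beta,b_{f_j,\cX_r}\}.
\]
Both $\xn(t)+y$ and $\xn(t)+y'$ lie in $\cX_a$, so the values of
$f_j(t,\cdot)$ at these points differ by at most $L\gamma_1$. This proves
\eqref{eq:tube}.
\end{proof}

\end{document}
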